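\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\CC{{\cal C}}
\def\EE{{\cal E}}
\def\FF{{\cal F}}
\def\E{\mathbb{E}}
\def\atanh{\,{\rm atanh}\,}
\def\proof{\noindent\textit{Proof.} }
\def\qed{\hfill$\square$\medskip}

\begin{document}

\title{The trade-off between speed and termination cost in spatially coupled mean-field models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spatial coupling lets a mean-field system leave a metastable state, at the price of a seed and of the time that a wave needs to cross the system. We determine the best trade-off between these two prices, up to constant factors in the time, over all geometries that keep the total coupling of each block fixed. The result covers monotone Lipschitz scalar recursions with a potential barrier, including the Curie-Weiss model and regular LDPC codes on the erasure channel. For a small free-energy gap $\Delta$ and a termination cost $\CC\le\Delta$, the least number of iterations is of order $\Delta^{-2}\ln(1+\Delta/\CC)$. It is attained by blocks that grow geometrically away from the seed, so the optimal cost is exponentially small in the running time. For Monte-Carlo dynamics of $N$ Ising spins in a weak field $h>0$, the seed can be removed. The same geometry has the Curie-Weiss free energy and, for large $N$, mixes in $O(h^{-2}\ln N)$ sweeps. This order is optimal among all ferromagnetic coupling matrices with the same row sums and squared Frobenius norm $O(\sqrt N)$.
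\end{abstract}

\maketitle

\section{Introduction}

In many inference problems the data determine the signal well before a local algorithm can find it. Decoding a low-density parity-check (LDPC) code is one example, and reconstruction in compressed sensing is another. In both, the obstacle is a first order phase transition. The signal corresponds to the global minimum of a free energy, and the algorithm stops in a local minimum that lies higher by some gap $\Delta$. The gap closes at the optimal threshold, so small $\Delta$ is the regime of interest.

Spatial coupling removes this obstacle \cite{FZ,KRU11,KMSSZ,DJM}. Copies of the system are joined along a chain. A few of them, the seed, receive enough extra information to reach the good minimum, and a wave then carries this state to the others. That the wave exists for every $\Delta>0$, given a large enough interaction range, is known in considerable generality \cite{YJNP,KRUwave}.

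A designer also needs to know how much extra information is required (the termination cost $\CC$, or rate loss) and how many iterations $T$ the wave takes. Caltagirone, Franz, Morris and Zdeborov\'a \cite{CFMZ} studied both quantities for the chain of Curie-Weiss (C-W) models of \cite{HMU}. They optimized the interaction shape and the seed, and left open the universality of their findings and the role of finite size. For $L$ equal blocks and range $w$, they found a speed of order $w\Delta$ and a cost of order $w/L$. This gives $T\sim1/(\Delta\CC)$.

The speed on the uniform chain has since been bounded or computed for other systems \cite{KRUwave,AStB,EM}. Non-uniform windows \cite{CZ,SAJ} and connected chains \cite{TMLC} improve performance in examples. A bounded seed in a $d$-dimensional lattice was proposed in \cite{OKT}, and Kasai \cite{Kasai} recently proved that it works up to the potential threshold. At fixed $\Delta$ this gives a cost of order $T^{-d}$. In the other direction, Sason and Wiechman \cite{SW} showed that certain code ensembles need a number of iterations inversely proportional to the gap to capacity. These results do not say what the best geometry can achieve.

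Here we optimize over all geometries, with arbitrary block sizes, connections and seeds. We require only that every block keeps the total coupling of the uncoupled system. For monotone Lipschitz scalar recursions with a barrier, small $\Delta$ and $\CC\le\Delta$, Theorem~\ref{thm:main} gives
\begin{equation}
T_{\rm opt}\asymp\frac1{\Delta^2}\ln\Big(1+\frac\Delta\CC\Big).
\label{eq:law}
\end{equation}
The constants depend only on the Lipschitz constant and the barrier height. Theorem~\ref{thm:MC} treats a finite system of $N$ Ising spins in a weak field $h$. With no seed at all, a suitable geometry equilibrates in $O(h^{-2}\ln N)$ Monte-Carlo sweeps, and no sufficiently mean-field ferromagnet with the same row sums does better.

The following heuristic explains (\ref{eq:law}). Let block sizes grow like $e^{\kappa x}$, with $x$ measured in interaction ranges. Surface tension then pulls the front back with a force of order $\kappa$, so its speed is of order $\Delta-{\rm const}\cdot\kappa$. The mass behind the front grows at a rate equal to $\kappa$ times the speed. This is largest for $\kappa\sim\Delta$, where it is of order $\Delta^2$.

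Several ingredients have a history. The coupled potential and its variation under a shift come from \cite{YJNP,KRUwave}; see also Lemma 3.1 of \cite{Kasai}. Bounding the motion of interfaces by dissipation is in the spirit of \cite{BK,KO}. Exponential volume growth is known to slow bistable fronts in hyperbolic space \cite{MPT}, and layers of geometrically varying size occur, for a different purpose, in the cascade codes of \cite{LMSS}.

Section~\ref{sec:single} describes the uncoupled system. Section~\ref{sec:coupled} defines general geometries and states Theorem~\ref{thm:main}. Section~\ref{sec:limit} proves its lower bound, and Sections~\ref{sec:front} and \ref{sec:ring} prove its upper bound. Section~\ref{sec:MC} treats Monte-Carlo dynamics, and Section~\ref{sec:concl} concludes.

\section{The uncoupled system and its potential}
\label{sec:single}

\subsection{Scalar recursions}

Let $f,g:[0,\infty)\to[0,1]$ be non-decreasing and $\Lambda$-Lipschitz, with $\Lambda\ge1$ and $f(0)=g(0)=0$. The uncoupled system is the recursion $u\mapsto f(g(u))$. Its metastable state is $u=0$, and larger values of $u$ are better. Let $F,G$ be the primitives of $f,g$ that vanish at $0$. For $u$ in the range of $f$, put
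\begin{equation}
F^*(u)=\sup_{a\ge0}\,[ua-F(a)],\qquad U(u)=F^*(u)-G(u).
\end{equation}
If $u=f(b)$, the supremum is attained at $b$. Hence, for $u'=f(a)$,
\begin{equation}
F^*(u)-F^*(u')-a(u-u')=\int_a^b[f(b)-f(x)]\,dx\ \ge\ \frac{(u-u')^2}{2\Lambda},
\label{eq:convex}
\end{equation}
where the inequality uses the Lipschitz bound.

The potential $U$ vanishes at $0$, is $1$-Lipschitz on $[0,f(1)]$, and is non-decreasing beyond $f(1)$. It therefore has a global minimizer $u^+\le f(1)$. By (\ref{eq:convex}) with $a=g(u)$ and the convexity of $G$, an iteration strictly lowers $U$ unless $u$ is a fixed point. So $u^+=f(g(u^+))$. Define
\begin{equation}
\Delta=-U(u^+),\qquad u_c=\inf\{u:U(u)<0\},\qquad B=\max_{[0,u_c]}U .
\end{equation}
We assume that the gap $\Delta$ is positive; note that $\Delta\le u^+\le1$. We call $B$ the barrier. A block is \emph{converted} if $u\ge u_c$. In a double-well potential, the uncoupled recursion leads from $u_c$ to $u^+$.

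\subsection{Two examples}

\paragraph*{Curie-Weiss model.} Fix $J>1$ and let $h>0$ be small. The free energy is
\begin{equation}
\Phi(m)=I(m)-\tfrac J2m^2-hm,\qquad I(m)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m).
\end{equation}
Its minima $m^-<m^+$ tend to $\mp m_*$ as $h\to0$, where $m_*=\tanh(Jm_*)>0$ and $J(1-m_*^2)<1$. The difference between their free energies is
\[
\delta=\Phi(m^-)-\Phi(m^+)=2m_*h+O(h^2).
\]
Write $m=m^-+(1-m^-)u$, and let $f$ be the map $m\mapsto\tanh(Jm+h)$ in the variable $u$. Then $\Lambda=J$. We use two choices of $g$.

If $g(u)=\min(u,1)$, then $U=[\Phi(m)-\Phi(m^-)]/[J(1-m^-)^2]$.

If $g=f$, one iteration consists of two parallel updates, and $U=2[V(m)-V(m^-)]/[J(1-m^-)^2]$ with
\begin{equation}
V(m)=\tfrac12\big[I(m)-hm-\ln\cosh(Jm+h)\big].
\label{eq:V}
\end{equation}
Since $m\mapsto\tanh(Jm+h)$ is increasing, $2V'=\atanh m-h-J\tanh(Jm+h)$ has the sign of $\Phi'$. Also $V=\Phi$ at the critical points. For both choices, $\Delta\asymp h$ and $B$ stays bounded away from zero as $h\to0$.

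\paragraph*{Regular LDPC codes.} For degrees $3\le d_v<d_c$ and erasure probability $\epsilon$, density evolution reads $y=1-(1-x)^{d_c-1}$, $x=\epsilon y^{d_v-1}$. Let $(x_0,y_0)$ be the fixed point at which decoding stops, and set $u=1-x/x_0$, $v=1-y/y_0$. The two updates become $v=g(u)$ and $u=f(v)$, which we extend by the value $1$ beyond $1$. Slightly below the potential (MAP) threshold, $\Delta$ is the usual energy gap \cite{YJNP} divided by $x_0y_0$. It vanishes linearly at the threshold, while $\Lambda$ and $1/B$ stay bounded.

\section{Spatial coupling with arbitrary geometry}
\label{sec:coupled}

A \emph{geometry} is a probability distribution $\pi_{zy}$ on a product of two finite sets, with positive marginals $\mu_z$ and $\nu_y$. For a code, $\pi_{zy}$ is the fraction of edges that join variable block $z$ to check block $y$. We call $\mu_z$ the mass of block $z$. Define the averages
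\[
(Au)_y=\sum_z\frac{\pi_{zy}}{\nu_y}u_z,\qquad(A^*v)_z=\sum_y\frac{\pi_{zy}}{\mu_z}v_y .
\]
A \emph{seed} is any collection of fields $\xi_z,\xi'_y\ge0$. The coupled recursion and its termination cost are
\begin{equation}
v^t=g(Au^t+\xi'),\qquad u^{t+1}=f(A^*v^t+\xi),\qquad u^0=0,\qquad
{\rm cost}=\sum_z\mu_z\xi_z+\sum_y\nu_y\xi'_y .
\label{eq:rec}
\end{equation}

For a code, $\xi_z=1$ means that block $z$ is shortened. For the C-W model, take $f=g$ and $\pi_{zy}=\mu_zP_{zy}$, with $P$ a stochastic matrix reversible for $\mu$, and put $\xi_z=\xi'_z=(h_z-h)/[J(1-m^-)]$. Then (\ref{eq:rec}) is two steps of
\[
m_z\leftarrow\tanh\big(J(Pm)_z+h_z\big).
\]
Up to a bounded factor, the cost is the average excess field used in \cite{CFMZ}. The chain studied there has uniform $\mu$ and banded $P$.

\begin{theorem}
\label{thm:main}
Let $f,g$ be as in Section~\ref{sec:single}, with $\Delta>0$ and $B>0$, and let $\CC>0$.

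(a) Suppose $\Delta+4\CC\le B^2/(64\Lambda)$. For every geometry and every seed of cost at most $\CC$, the converted blocks have total mass less than $1/2$ as long as
\[
t<\frac{B^3}{128\Lambda(\Delta+4\CC)^2}\,\ln\Big(2+\frac\Delta{2\CC}\Big).
\]

(b) Suppose $\CC\le\Delta$. There are a geometry and a seed of cost at most $\CC$ for which every block is converted as soon as
\[
t\ge\frac{200\Lambda^3}{\Delta^2}\,\ln\Big(1+\frac\Delta\CC\Big).
\]
\end{theorem}

For $\CC\le\Delta\le B^2/(320\Lambda)$ the two parts give (\ref{eq:law}). In (b), $\pi$ is symmetric and $\xi=\xi'$, so the design is available in the C-W model. Part (a) also shows that a small total distance $\Delta+\CC$ from optimality requires at least of order $(\Delta+\CC)^{-2}$ iterations, however it is divided between bulk and seed.

\section{A speed limit for every geometry}
\label{sec:limit}

We prove Theorem~\ref{thm:main}(a). Apart from the seed, the only source of free energy is the mass that has crossed the barrier. It must pay both for the blocks now on the barrier and for the dissipation that moves them. We combine these two expenses in one quantity.

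Define
\[
\EE(u)=\sum_z\mu_z\big[F^*(u_z)-\xi_zu_z\big]-\sum_y\nu_y\,G\big((Au)_y+\xi'_y\big).
\]
Then $\EE(0)\le0$. Since $G$ is convex and $1$-Lipschitz, Jensen's inequality gives
\begin{equation}
\EE(u)\ge\sum_z\mu_zU(u_z)-\CC .
\label{eq:jensen}
\end{equation}
Put $d_t=\sum_z\mu_z(u_z^{t+1}-u_z^t)^2$ and $a=A^*v^t+\xi$. Convexity of $G$, followed by (\ref{eq:convex}), gives
\begin{equation}
\EE(u^{t+1})-\EE(u^t)\le\sum_z\mu_z\big[F^*(u^{t+1}_z)-F^*(u^t_z)-a_z(u_z^{t+1}-u_z^t)\big]\le-\frac{d_t}{2\Lambda}.
\label{eq:diss}
\end{equation}

Choose $u_b\le u_c$ with $U(u_b)=B$. Since $U$ is $1$-Lipschitz, $u_b\ge B$ and $U\ge B/2$ on $[u_b-B/2,u_b]$. Let $\psi$ be $0$ to the left of this interval and $1$ to its right, with $\psi'$ a symmetric tent function on it. Then $0\le\psi'\le4/B$ and $|\psi''|\le16/B^2$. With $D=\Delta+4\CC$, we have
\begin{equation}
U+D\psi\ge\frac{B^3}{32}\,\psi'^2 .
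\label{eq:ramp}
\end{equation}
Indeed, $U\ge0$ to the left of the interval, $U\ge B/2$ on it, and $U+D\ge0$ to its right.

Set
\[
p_t=\sum_z\mu_z\psi(u^t_z),\qquad S_t=\sum_z\mu_z\psi'(u^t_z)^2,\qquad Q_t=\EE(u^t)+\CC+2Dp_t .
\]
We have $Q_0\le\CC$, and (\ref{eq:jensen}) and (\ref{eq:ramp}) give
\begin{equation}
Q_t\ge Dp_t+\frac{B^3}{32}S_t .
\label{eq:Q}
\end{equation}
By Taylor's formula and the Cauchy-Schwarz inequality, $p_{t+1}-p_t\le\sqrt{S_td_t}+8d_t/B^2$. Our hypothesis says that $16D/B^2\le1/(4\Lambda)$. Therefore
\[
Q_{t+1}-Q_t\le-\frac{d_t}{4\Lambda}+2D\sqrt{S_td_t}\le4\Lambda D^2S_t\le\frac{128\Lambda D^2}{B^3}\,Q_t .
\]
Iterating and using (\ref{eq:Q}) once more,
\begin{equation}
p_t\le\frac\CC D\exp\Big(\frac{128\Lambda D^2}{B^3}\,t\Big).
\end{equation}
The converted mass is at most $p_t$, and $D/(2\CC)=2+\Delta/(2\CC)$. This proves (a). \qed

\section{Front velocity as a function of the gap}
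\label{sec:front}

For the upper bound we need the position of the front on a uniform chain at finite times, with explicit dependence on $\Delta$. Let $k$ be the uniform probability kernel on $\{-w,\dots,w\}$, and put $W=2w+1$. We include a damping parameter $\alpha$ for use in Section~\ref{sec:MC}.

\begin{lemma}
\label{lem:front}
Let $f,g$ have gap $\Delta>0$, and let $W\ge\Lambda/\Delta$ and $0<\alpha\le1$. On $\mathbb Z$, define
\[
\phi^0_z=u^+1_{\{z\le0\}},\qquad\phi^{t+1}=(1-\alpha)\phi^t+\alpha f\big(k*g(k*\phi^t)\big).
\]
Put $X_t=W\big(\alpha\Delta t/(8\Lambda)-1/\Delta\big)$. If $X_t\ge1$, then $\phi^t_z\ge u_c$ for all $z\le X_t$.
\end{lemma}

\proof Each profile $\phi=\phi^t$ is non-increasing in $z$. It equals $u^+$ far to the left and $0$ far to the right, so all sums below have finitely many non-zero terms. Write $b=k*\phi$, $v=g(b)$, $a=k*v$, $\phi'=f(a)$ and $v^+=g(u^+)$.

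We first show that $\phi$ is never close to stationary. The differences $a_{z-1}-a_z$ lie in $[0,1/W]$ and sum to at most $1$, so their squares sum to at most $1/W$. Telescoping, with the Lipschitz bound on $f$ and the convexity of $G$, gives
\begin{align*}
F(v^+)&\le\sum_z\phi'_z(a_{z-1}-a_z)+\frac\Lambda{2W},\\
G(u^+)&\le\sum_zv_z(b_z-b_{z+1})=\sum_za_z(\phi_z-\phi_{z+1})=u^+v^+-\sum_z\phi_z(a_{z-1}-a_z).
\end{align*}
The two equalities use the symmetry of $k$ and summation by parts. Since $u^+=f(v^+)$, we have $\Delta=F(v^+)+G(u^+)-u^+v^+$. Adding the two lines yields $\Delta\le W^{-1/2}\|\phi'-\phi\|_2+\Delta/2$, that is,
\begin{equation}
\|\phi'-\phi\|_2^2\ge W\Delta^2/4 .
\label{eq:force}
\end{equation}

Now let $E(\phi)=\sum_z\big[F^*(\phi_z)-G((k*\phi)_z)+\Delta1_{\{z\le0\}}\big]$. Only $2w$ terms contribute to $E(\phi^0)$, and each is at most $1$. As in (\ref{eq:diss}), using also the convexity of $F^*$, one step lowers $E$ by at least $\alpha\|\phi'-\phi\|_2^2/(2\Lambda)$. So (\ref{eq:force}) gives
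\[
E(\phi^t)\le W-\alpha W\Delta^2t/(8\Lambda)=-\Delta X_t .
\]
On the other hand, $G(k*\phi)\le k*G(\phi)$. Also $\sum_z[k*G(\phi)-G(\phi)]_z=0$, because $k$ has mean zero and $\phi$ is constant near both ends. Hence
\[
E(\phi^t)\ge\sum_z\big[U(\phi^t_z)+\Delta1_{\{z\le0\}}\big]\ge-\Delta\,\#\{z>0:U(\phi_z^t)<0\}.
\]
At least $X_t$ positive sites therefore have $\phi^t_z\ge u_c$. The claim follows because the profile is non-increasing. \qed

\section{The tapered ring and its termination cost}
\label{sec:ring}

\subsection{Construction}

Place $2L$ blocks on the ring $\mathbb Z/2L\mathbb Z$, and let $|z|$ be the distance from $0$. Given a symmetric probability kernel $q$ of range less than $L$, define
\begin{equation}
\mu_z\propto e^{\kappa|z|},\qquad P_{zz'}=q(z-z')\min\Big(1,\frac{\mu_{z'}}{\mu_z}\Big)\quad(z\ne z'),
\label{eq:ring}
\end{equation}
and choose $P_{zz}$ so that the rows sum to $1$. Then $\pi_{zz'}=\mu_zP_{zz'}$ is symmetric and $A=A^*=P$. Each row of $P$ differs from the corresponding translate of $q$ in total variation by at most $\kappa$ times the range of $q$. Thus the ring is locally a small perturbation of a uniform chain, although the blocks near $0$ have exponentially small mass.

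\subsection{Proof of Theorem~\ref{thm:main}(b)}

Take $q=k$ with $W\ge2\Lambda/\Delta$, and set
\[
\kappa=\frac\Delta{4\Lambda^2W},\qquad L=\Big\lceil\frac1\kappa\ln\Big(1+\frac\Delta\CC\Big)\Big\rceil .
\]
Note that $L>2W$. Put $\xi=\xi'=1$ on the blocks $-2w<z\le0$, and zero elsewhere. We have $\sum_ze^{\kappa|z|}\ge(e^{\kappa L}-1)/\kappa\ge\Delta/(\kappa\CC)$. So the cost is at most $2\kappa We^{\kappa W}\CC/\Delta\le\CC$.

Extend $u^t$ periodically to $\mathbb Z$. Replacing both factors $P$ by convolutions with $k$ changes an update by at most $(\Lambda+\Lambda^2)\kappa w\le\Delta/4$. Therefore
\begin{equation}
u^{t+1}\ge\tilde f\big(k*g(k*u^t)\big),\qquad\tilde f=\max(f-\Delta/2,\,0).
\label{eq:weak}
\end{equation}
Let tildes denote the quantities attached to the pair $\tilde f,g$. Since $F(a)-a\Delta/2\le\tilde F(a)\le F(a)$, we have $\tilde U\ge U$ and
\[
\tilde U(u^+-\Delta/2)\le F^*(u^+)-G(u^+)+\Delta/2=-\Delta/2 .
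\]
Thus $\tilde\Delta\ge\Delta/2$ and $\tilde u_c\ge u_c$.

Let $\phi^t$ be the profile of Lemma~\ref{lem:front} for $\tilde f,g$ and $\alpha=1$. We claim that $u^{t+1}_z\ge\phi^t_z$ for all $t\ge0$ and $z>-2w$. On the seed, $u_z^{t+1}\ge f(1)\ge\phi^t_z$. For $z\ge1$ the claim is trivial at $t=0$. It follows for later times by induction from (\ref{eq:weak}), whose right side involves only sites within distance $2w$.

By the lemma, the sites $1,\dots,2L$, which make up the whole ring, are converted at time $t+1$ once
\[
W\Big(\frac{\Delta t}{16\Lambda}-\frac2\Delta\Big)\ge2L .
\]
This holds if $t+1\ge128\Lambda^3\Delta^{-2}\ln(1+\Delta/\CC)+49\Lambda\Delta^{-2}$. The logarithm is at least $\ln2$, so (b) follows. \qed

\subsection{Starting below the metastable state}

In the two examples one usually starts with all spins down or all messages erased, which corresponds to $u^0<0$. Part (a) persists by monotonicity. For (b), take $\Lambda$ to be a Lipschitz constant on the larger domain. The metastable state is linearly stable, so $u^t\ge-\Delta/(4\Lambda^2)$ after $O(\ln(1/\Delta))$ iterations. From then on, replacing $u^t$ by its positive part changes an update by at most $\Delta/4$. The positive parts therefore satisfy (\ref{eq:weak}), and on the seed they are at least $\tilde f(1)\ge\phi^t_z$. The same proof applies, and (\ref{eq:law}) is unchanged.

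\section{Monte-Carlo dynamics without a seed}
\label{sec:MC}

We now consider $N$ spins $s_i=\pm1$ with Hamiltonian
\begin{equation}
{\cal H}(s)=-\frac J2\sum_{i,j}M_{ij}s_is_j-\sum_ih_is_i .
\end{equation}
The matrix $M$ is symmetric, has non-negative entries, and has row sums $1$. No block structure is assumed. The fields satisfy $h_i\ge h$. Put
\[
\CC=\frac1N\sum_i(h_i-h),\qquad\gamma=\frac1N\sum_{i,j}M_{ij}^2\le1 .
\]
Small $\gamma$ is the mean-field condition of Basak and Mukherjee \cite{BM}. For example, $\gamma=1/d$ on a $d$-regular graph.

In the heat-bath dynamics, each spin is resampled at rate $1$ with mean $\tanh(J\sum_{j\ne i}M_{ij}s_j+h_i)$. One unit of time is one sweep. The mixing time $t_{\rm mix}$ is the first time at which the law is within total variation $1/4$ of the Boltzmann distribution, for every initial configuration.

\begin{theorem}
\label{thm:MC}
For each $J>1$ there are $h_0,c,K>0$ such that the following holds for $0<h\le h_0$.

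(a) For every $N$, every matrix $M$ as above and all fields $h_i\ge h$,
\[
t_{\rm mix}\ge\frac c{h^2}\ln\frac{c\,h}{\CC+\gamma^{1/4}} .
\]

(b) For all $N\ge N_0(J,h)$ there is a matrix $M$ as above such that, in the uniform field $h_i=h$,
\[
t_{\rm mix}\le\frac K{h^2}\ln N .
\]
At fixed $h$, these matrices satisfy $\gamma=O(\ln N/N)$ and $\max_{i,j}M_{ij}\to0$, and their free energy per spin tends to that of the C-W model.
\end{theorem}

In particular, in a uniform field and for large $N$, the least mixing time among matrices with $\gamma\le N^{-1/2}$ is of order $h^{-2}\ln N$. The uncoupled model has the same limiting free energy and needs a time exponential in $N$.

Below, $c$ and $K$ denote positive constants that depend only on $J$. Primed constants may also depend on $h$.

\subsection{Lower bound}

We repeat the argument of Section~\ref{sec:limit} for the law $\rho$ of the spins. Its free energy is
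\[
\FF(\rho)=N^{-1}\big[\E_\rho{\cal H}+D_{\rm KL}(\rho\,\|\,{\rm uniform})\big].
\]
Fix a smooth non-decreasing function $\psi$ that equals $0$ below $-m_*/2$ and $1$ above $-m_*/4$. The double-well shape of (\ref{eq:V}) gives, for small $h$ and some $\beta=\beta(J)>0$,
\begin{equation}
V-\Phi(m^-)+\delta\psi\ge\beta\psi'^2\quad\mbox{on }[-1,1].
\label{eq:ramp2}
\end{equation}
Set $\eta=\gamma^{1/4}$ and
\[
\varphi(s)=\sum_i\psi((Ms)_i),\qquad p=\frac1N\E_\rho\varphi,\qquad S=\frac1N\E_\rho\sum_i\psi'((Ms)_i)^2 .
\]

\begin{lemma}
\label{lem:mf}
Every law $\rho$ satisfies $\FF(\rho)\ge\Phi(m^+)-K(\CC+\eta)$ and
\[
\FF(\rho)-\Phi(m^-)+\delta p\ge\beta S-K(\CC+\eta).
\]
\end{lemma}

\proof We use a spectral covering, as in \cite{BM}. The matrix $M$ has norm $1$ and has $r\le N\eta^2$ eigenvalues of modulus greater than $\eta$. In the span of their eigenvectors, cover the ball of radius $\sqrt N$ by at most $(3/\eta)^r$ balls of radius $\eta\sqrt N$. Assign each configuration to a ball that contains its projection. Two configurations in the same class satisfy $\|M(s-s')\|_2\le4\eta\sqrt N$.

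Let the random vector $m$ be the conditional mean of $s$ given its class. Then $\|Ms-Mm\|_2\le4\eta\sqrt N$, and so
\[
\E\langle s,Ms\rangle=\E\langle m,Mm\rangle+\E\langle s-m,M(s-m)\rangle\le\E\langle m,Mm\rangle+4\eta N .
\]
Subadditivity of entropy gives $D_{\rm KL}(\rho\,\|\,{\rm uniform})\ge\E\sum_iI(m_i)-r\ln(3/\eta)$, and $r\ln(3/\eta)\le2\eta N$. With $y=Mm$,
\begin{align*}
\sum_i\Big[I(m_i)-\frac J2m_iy_i-hm_i\Big]
&=\frac12\sum_i\big[I(m_i)-m_i(Jy_i+h)\big]+\frac12\sum_i\big[I(m_i)-hm_i\big]\\
&\ge\sum_iV(y_i).
\end{align*}
For the first sum we used $I(m)-mx\ge-\ln\cosh x$. For the second we used Jensen's inequality and the fact that $M$ is doubly stochastic. Hence
\[
\FF(\rho)\ge N^{-1}\E\sum_iV((Mm)_i)-K(\CC+\eta).
\]
The first claim follows from $V\ge\Phi(m^+)$. For the second, apply (\ref{eq:ramp2}) and replace $Mm$ by $Ms$. The replacement costs at most $K\eta$, since $\psi$ and $\psi'^2$ are Lipschitz. \qed

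The product law with mean $m^\pm$ has $\FF\le\Phi(m^\pm)+\CC$. So the lemma also shows that the equilibrium free energy $\min\FF$ tends to $\Phi(m^+)$ whenever $\CC,\gamma\to0$.

Next we bound the growth of $p$ by the entropy production, as in the speed limits of stochastic thermodynamics \cite{SFS}. Let $s^j$ be $s$ with spin $j$ flipped, and write $\nabla_j\varphi=\varphi(s^j)-\varphi(s)$. Let $\omega_+$ and $\omega_-$ be the probability fluxes from $s$ to $s^j$ and back. Detailed balance gives
\[
-N\dot\FF=\frac12\sum_{s,j}(\omega_+-\omega_-)\ln\frac{\omega_+}{\omega_-}\ge\sum_{s,j}\frac{(\omega_+-\omega_-)^2}{\omega_++\omega_-},
\qquad
N\dot p=\frac12\sum_{s,j}(\omega_+-\omega_-)\nabla_j\varphi .
\]
The flip rates are at most $1$, so Cauchy-Schwarz yields $(N\dot p)^2\le\frac12(-N\dot\FF)\,\E\sum_j(\nabla_j\varphi)^2$. By Taylor's formula,
\[
|\nabla_j\varphi|\le2\sum_iM_{ij}\psi'((Ms)_i)+K\sum_iM_{ij}^2 .
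\]
Since $M$ has norm $1$ and $\sum_iM_{ij}^2\le1$, it follows that $\E\sum_j(\nabla_j\varphi)^2\le8N\bar S$, where $\bar S=S+K\gamma$. Thus
\begin{equation}
\dot p^2\le4\bar S\,(-\dot\FF).
\end{equation}

Put $Q=\FF-\Phi(m^-)+2\delta p+K(\CC+\eta)$. By Lemma~\ref{lem:mf}, we can take this constant $K$ large enough that $Q\ge\delta p+\beta\bar S$. Then
\[
\dot Q\le\dot\FF+4\delta\sqrt{\bar S(-\dot\FF)}\le4\delta^2\bar S\le\frac{4\delta^2}\beta\,Q .
\]
Start from the product law with mean $m^-$. Chebyshev's inequality gives $p(0)\le K\gamma$, so $Q(0)\le K(\CC+\eta)$. Since $\delta\asymp h$, we obtain
\begin{equation}
p(t)\le\frac{K(\CC+\eta)}h\,e^{Kh^2t}.
\label{eq:pMC}
\end{equation}

The magnetization $\bar s=N^{-1}\sum_is_i=N^{-1}\sum_i(Ms)_i$ is at most $-m_*/4+2\varphi(s)/N$. So the event $\bar s\ge0$ has probability at most $8p(t)/m_*$ at time $t$. In equilibrium it has probability at least $1/2$, by symmetry at zero field and monotonicity in the fields. Hence $t<t_{\rm mix}$ whenever $p(t)<m_*/32$. With (\ref{eq:pMC}), this proves Theorem~\ref{thm:MC}(a). \qed

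\subsection{Growth of a droplet}

To prove (b), apply Lemma~\ref{lem:front} to the C-W model at field $h/4$, with $g(u)=\min(u,1)$. Its gap is at least $ch$. Fix an admissible $W$, and set
\[
q=k*k,\qquad\alpha=\kappa W=\frac h{32J},\qquad\tau=-\ln(1-\alpha)\le2\alpha .
\]
Let $\theta^-<\theta_c<\theta$ be the magnetizations that correspond to $0<u_c<u^+$ at this field. Define the monotone map
\[
\Psi(m)=(1-\alpha)m+\alpha\tanh(J\,q*m+h/2).
\]

\begin{lemma}
\label{lem:drop}
There are positive integers $\sigma,\ell$, depending only on $J$ and $h$, with $\ell\ge c\,\alpha hW\sigma$ and the following property. Put $R=2w(\sigma+1)$. If $m\in[-1,1]^{\mathbb Z}$ is at least $\theta$ on $[-R,R]$, then $\Psi^\sigma(m)\ge\theta$ on $[-R-\ell,R+\ell]$. Moreover, $\Psi^j(m)\ge\theta$ on $[-2w,2w]$ for $0\le j\le\sigma$.
\end{lemma}

\proof We have $\tanh(Jx+h/2)>x$ on the compact intervals $[-1,\theta^-]$ and $[\theta_c,\theta]$. So a region where $m\ge\theta$ loses at most $2w$ sites per step at each end, which proves the last claim. It also follows that some number $\sigma_1$ of steps takes the constant profile $-1$ above $\theta^-$, and the constant profile $\theta_c$ above $\theta$.

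Suppose first that $m\ge\theta$ on all of $z\le0$. After $\sigma_1$ steps the profile is at least $\theta^-$ everywhere, and at least $\theta$ for $z\le-2w\sigma_1$. The map $\Psi$ dominates the recursion of Lemma~\ref{lem:front}. So after a further large number $\sigma_2$ of steps, the profile is at least $\theta_c$ for $z\le\lfloor X_{\sigma_2}\rfloor-2w\sigma_1$. After $\sigma_1$ more, it is at least $\theta$ for
\[
z\le\ell:=\lfloor X_{\sigma_2}\rfloor-4w\sigma_1 .
\]
Put $\sigma=2\sigma_1+\sigma_2$. For $\sigma_2$ large enough, $\ell\ge c\,\alpha hW\sigma$.

Now let $m\ge\theta$ only on $[-R,R]$. For $z\ge0$, the value $\Psi^\sigma(m)_z$ does not depend on sites to the left of $-R$, so the half-line result applies. The case $z\le0$ follows by reflection. \qed

We now define the spin system. In (\ref{eq:ring}), let $L$ be the largest integer for which $N\mu_0\ge\ln\ln\ln N$. Choose integer block sizes $n_z$ with sum $N$ and $|n_z-N\mu_z|\le1$. Then
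\[
L\le\kappa^{-1}\ln N,\qquad n_0\le K'\ln\ln\ln N,\qquad n_L\ge c'N .
\]
Define $P$ by (\ref{eq:ring}) with $n_z$ in place of $\mu_z$. For $i$ in block $z$ and $j$ in block $z'$, put $M_{ij}=P_{zz'}/n_{z'}$. This matrix is symmetric and stochastic, its entries tend uniformly to zero, and $N\gamma={\rm tr}\,P^2\le2L$. The claim about the free energy follows from Lemma~\ref{lem:mf}. Since the sizes grow geometrically and $n_0\to\infty$,
\begin{equation}
\sum_zn_ze^{-c'n_z}\to0\quad\mbox{for every }c'>0 .
\label{eq:sum}
\end{equation}

Realize the dynamics by giving each spin a Poisson clock and each update a uniform random number. This couples all initial conditions and preserves their order. Let $m_z(t)$ be the magnetization of block $z$. We claim that, given any configuration at time $t$,
\begin{equation}
m_z(t+\tau)\ge\Psi(m(t))_z\qquad\mbox{and}\qquad\sup_{t\le t'\le t+\tau}|m_z(t')-m_z(t)|\le4\alpha,
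\label{eq:step}
\end{equation}
except with probability $K'e^{-c'n_z}$.

Indeed, each spin is updated during this interval with probability $\alpha$. Outside an event of the stated probability, at most a fraction $2\alpha$ is updated in each block within distance $2w$ of $z$. This gives the second inequality. It also implies that, for large $N$, every update in block $z$ sees a field of at least
\[
J(q*m(t))_z+h-J(2\kappa W+4\alpha)-o(1)\ \ge\ J(q*m(t))_z+3h/4 .
\]
The $o(1)$ accounts for rounding and self-interaction. If we use the right side as the field, we obtain independent spins that lie below the true ones. The expectation of their average exceeds $\Psi(m(t))_z$ by at least $\alpha h/[4\cosh^2(J+h)]$. Hoeffding's inequality completes the proof of (\ref{eq:step}).

Call block $z$ \emph{good} if $m_{z'}\ge\theta$ for all $z'$ within distance $R$ of $z$, and put $T_0=\sigma\tau$. Apply (\ref{eq:step}) for $\sigma$ steps to all blocks within distance $2R+\ell$ of $z$. Each of these has size at least $c'n_z$. Lemma~\ref{lem:drop} and a union bound give the following statement.

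\begin{lemma}
\label{lem:stage}
Given any configuration at time $t$ in which $z$ is good, the following holds except with probability $K'e^{-c'n_z}$. Every block within distance $\ell$ of $z$ is good at time $t+T_0$. Every block within distance $2w$ of $z$ has magnetization at least $\theta-4\alpha$ throughout $[t,t+T_0]$.
\end{lemma}

\subsection{Nucleation and equilibration}

It is enough to show that the lower chain, started with all spins down, meets the upper chain, started with all spins up. Goodness refers to the lower chain. The time needed to cross half the ring in steps of length $\ell$ is
\begin{equation}
T_1=\lceil L/\ell\rceil T_0\le\frac{K\ln N}{\kappa Wh}+T_0\le\frac K{h^2}\ln N ,
\label{eq:T1}
\end{equation}
where the last inequality holds for large $N$.

\paragraph*{Nucleation.} The blocks $|z|\le R$ contain at most $K'\ln\ln\ln N$ spins. Whatever the other spins do, an update gives $+1$ if its random number falls in a fixed interval of length $(1-\tanh J)/2$. So in each unit of time, conditionally on the past, all these spins end up positive with probability at least $(\ln\ln N)^{-K'}$. With probability $1-o(1)$, block $0$ is therefore good at some time before $\sqrt{\ln N}$.

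\paragraph*{Growth.} From that time, apply Lemma~\ref{lem:stage} successively at the blocks $0,\ell,2\ell,\dots$ By (\ref{eq:sum}), the failure probabilities sum to $o(1)$. So with probability $1-o(1)$, block $L$ becomes good within a further time $T_1$. Restart the clock at the first time it is good.

\paragraph*{Return to the small blocks.} The small blocks may meanwhile have fallen back to the metastable phase. Fix a block $z$ and a time $t\in[T_1,(\ln N)^2]$. Consider a path with one step per time $T_0$. It first waits at $L$, then moves directly to $z$ in steps of length between $1$ and $\ell$, and arrives at time $\lfloor t/T_0\rfloor T_0$. Apply Lemma~\ref{lem:stage} along this path and once more at $z$. At time $t$, all blocks within $2w$ of $z$ then have magnetization at least $\theta-4\alpha$, except with probability
\[
e_z=K'(\ln N)^2e^{-c'n_L}+K'\sum_{|z'|\ge|z|}e^{-c'n_{z'}} .
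\]
Since $\sum_{|z|\le|z'|}n_z\le K'n_{z'}$, Eq.~(\ref{eq:sum}) gives $\sum_zn_ze_z\to0$.

\paragraph*{Coalescence.} We finish with a contraction argument of the kind used in \cite{LLP}. Fix $\theta_0\in(0,m_*)$ such that $\lambda=J/\cosh^2(J\theta_0)<1$. Take $h$ small and $N$ large. Outside the exceptional event for block $z$, every spin $i$ of that block sees a field of at least $J\theta_0$ in both chains. An update of $i$ then leaves a disagreement with probability at most $\lambda\sum_jM_{ij}1_{\{j\ {\rm disagrees}\}}$. The columns of $M$ sum to $1$, so the number ${\cal N}(t)$ of disagreeing spins satisfies
\[
\frac d{dt}\E{\cal N}\le-(1-\lambda)\,\E{\cal N}+\sum_zn_ze_z,\qquad T_1\le t\le(\ln N)^2 .
\]
Hence $\E{\cal N}\to0$ at time $T_1+2\ln N/(1-\lambda)$.

Altogether, the two chains meet by time $\sqrt{\ln N}+2T_1+2\ln N/(1-\lambda)$ with probability $1-o(1)$. By (\ref{eq:T1}), this proves Theorem~\ref{thm:MC}(b). \qed

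\section{Conclusions}
\label{sec:concl}

We have optimized spatial coupling over all geometries that preserve the total coupling of each block. The conclusions are the following.

\begin{itemize}
\item For monotone Lipschitz scalar recursions with a barrier, a small gap $\Delta$ and a cost $\CC\le\Delta$, the optimal number of iterations is of order $\Delta^{-2}\ln(1+\Delta/\CC)$. The same law governs the C-W model and density evolution for regular LDPC codes on the erasure channel.

\item Blocks that grow at a rate proportional to $\Delta$ attain this law with a flat interaction window. No choice of window, dimension or seed can reduce the time by more than a constant factor.

\item In the finite Ising system in a weak field, thermal fluctuations in the smallest blocks replace the seed. The termination cost is then zero, and $O(h^{-2}\ln N)$ sweeps suffice. This order is optimal among couplings with $\gamma\le N^{-1/2}$.
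\end{itemize}

We have not determined the sharp constant in (\ref{eq:law}). Recursions that are not Lipschitz, such as noiseless compressed sensing, and recursions with vector states lie outside Theorem~\ref{thm:main}. Our finite-size result concerns a model without disorder, and the smallest usable seed in a code of finite length remains to be found.

\begin{thebibliography}{99}
\bibitem{FZ} A. Jim\'enez Felstr\"om and K. Sh. Zigangirov, IEEE Trans. Inf. Theory \textbf{45}, 2181 (1999).
\bibitem{KRU11} S. Kudekar, T. Richardson and R. Urbanke, IEEE Trans. Inf. Theory \textbf{57}, 803 (2011).
\bibitem{KMSSZ} F. Krzakala, M. M\'ezard, F. Sausset, Y. Sun and L. Zdeborov\'a, Phys. Rev. X \textbf{2}, 021005 (2012).
\bibitem{DJM} D. L. Donoho, A. Javanmard and A. Montanari, \textit{Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing}, arXiv:1112.0708.
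\bibitem{YJNP} A. Yedla, Y.-Y. Jian, P. S. Nguyen and H. D. Pfister, \textit{A simple proof of Maxwell saturation for coupled scalar recursions}, arXiv:1309.7910.
\bibitem{KRUwave} S. Kudekar, T. Richardson and R. Urbanke, \textit{Wave-like solutions of general one-dimensional spatially coupled systems}, arXiv:1208.5273.
\bibitem{CFMZ} F. Caltagirone, S. Franz, R. G. Morris and L. Zdeborov\'a, \textit{Dynamics and termination cost of spatially coupled mean-field models}, arXiv:1310.2121.
\bibitem{HMU} S. H. Hassani, N. Macris and R. Urbanke, J. Stat. Mech. P02011 (2012).
\bibitem{AStB} V. Aref, L. Schmalen and S. ten Brink, \textit{On the convergence speed of spatially coupled LDPC ensembles}, arXiv:1307.3780.
\bibitem{EM} R. El-Khatib and N. Macris, \textit{The velocity of the propagating wave for spatially coupled systems with applications to LDPC codes}, arXiv:1701.04318.
\bibitem{CZ} F. Caltagirone and L. Zdeborov\'a, \textit{Properties of spatial coupling in compressed sensing}, arXiv:1401.6380.
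\bibitem{SAJ} L. Schmalen, V. Aref and F. Jardel, \textit{Non-uniformly coupled LDPC codes: better thresholds, smaller rate-loss, and less complexity}, arXiv:1701.07629.
\bibitem{TMLC} D. Truhachev, D. G. M. Mitchell, M. Lentmaier and D. J. Costello, \textit{Connecting spatially coupled LDPC code chains}, arXiv:1111.5668.
\bibitem{OKT} R. Ohashi, K. Kasai and K. Takeuchi, \textit{Multi-dimensional spatially-coupled codes}, Proc. IEEE ISIT (2013).
\bibitem{Kasai} K. Kasai, \textit{Threshold saturation from a bounded region in multidimensional spatially coupled codes over the BEC}, arXiv:2609.24568.
\bibitem{SW} I. Sason and G. Wiechman, \textit{Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel}, arXiv:0711.1056.
\bibitem{BK} L. Bronsard and R. V. Kohn, Comm. Pure Appl. Math. \textbf{43}, 983 (1990).
\bibitem{KO} R. V. Kohn and F. Otto, Commun. Math. Phys. \textbf{229}, 375 (2002).
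\bibitem{MPT} H. Matano, F. Punzo and A. Tesei, J. Eur. Math. Soc. \textbf{17}, 1199 (2015).
\bibitem{LMSS} M. Luby, M. Mitzenmacher, M. A. Shokrollahi and D. Spielman, IEEE Trans. Inf. Theory \textbf{47}, 569 (2001).
\bibitem{BM} A. Basak and S. Mukherjee, Probab. Theory Relat. Fields \textbf{168}, 557 (2017).
\bibitem{SFS} N. Shiraishi, K. Funo and K. Saito, Phys. Rev. Lett. \textbf{121}, 070601 (2018).
\bibitem{LLP} D. A. Levin, M. J. Luczak and Y. Peres, \textit{Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability}, arXiv:0712.0790.
\end{thebibliography}

\end{document}
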